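# A √log n Threshold for the Expected-Graph Approximation of Gossip Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse a random network can be before its expected graph stops being a reliable predictor of gossip opinions. The network has $n$ agents and independent edges with arbitrary probabilities. Opinions lie in $[0,1]$, and some agents are stubborn. Let $\rho$ be the largest effective resistance, in the expected graph, between a regular agent and the set of stubborn agents. We prove that the expected final opinion of every agent differs from its expected-graph value by $O(\rho+\rho^2\log n)$ in mean square, and that this order is attained in the worst case. The approximation is therefore valid for all models precisely when the effective degree $1/\rho$ grows faster than $\sqrt{\log n}$, far below the connectivity threshold. For every diverging $d=o(\sqrt{\log n})$, we construct a stochastic block model with effective degree of order $d$ in which almost all agents have expected final opinions near $1$, while the expected graph predicts $0$. When $\rho\le(\log n)^{-2/5}$, an explicit reweighting of the expected graph removes this bias. The main tool, proved under the same condition, is a spectral gap for the Laplacian of a possibly disconnected random graph relative to its expectation.

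## 1. Introduction

A large social network is seldom known edge by edge. More often one has a statistical description, such as link probabilities within and between communities, and predicts opinions by running the dynamics on the expected graph. This paper asks when that prediction is correct for the gossip model with stubborn agents.

Two answers suggest themselves. Degrees of order $\log n$ might be necessary, because sparser graphs have isolated agents and their Laplacians do not concentrate. Alternatively, any diverging degree might suffice, because each agent then averages over many neighbors. Both answers are wrong, and the following example shows where the true scale comes from.

**Example 1.1.** Arrange communities in a binary tree of depth $k\asymp\log n$. Almost all agents belong to the root, and each leaf is attached to one of two stubborn agents. All adjacent pairs of communities share the same expected number of links. In each pair of siblings, one community has internal degree $d$ and the other has internal degree $2d$.

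The expected graph ignores this difference, since its opinions are constant on communities. In the sampled network, the denser sibling transmits influence better, by a factor $1+\Theta(1/d)$. Over $k$ levels these factors produce a drift of order $k/d$, against a random spread of order $\sqrt k$. If $d\ll\sqrt{\log n}$, the drift decides which stubborn agent the population follows.

### 1.1. Related Work

The gossip model with stubborn agents was analyzed in [1]. Xing and Johansson [16] compared its expected final opinions over a random graph with independent edges to those over the expected graph, and asked for sharp bounds. Their hypotheses require the minimum expected number of stubborn neighbors, or the smallest eigenvalue of the expected grounded Laplacian, to be at least of order $\log n$. Logarithmic degrees are also assumed in the application to community detection [17] and in the extension to the Friedkin–Johnsen model [15]. Supremum-norm estimates for averaged opinions on Erdős–Rényi graphs in the connectivity regime appear in [8]. Mean-field limits at any diverging degree are known for a damped model with external signals on directed block models with a fixed number of communities [3].

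Sampling edges by effective resistance preserves the Laplacian when a logarithmic oversampling factor is allowed [13]. For sparser graphs, spectral results are available after pruning or regularization [7, 10]. These concern the usual normalized Laplacian or the adjacency matrix, whereas we need a bound relative to an arbitrary expected Laplacian.

Several earlier ideas enter this paper. The mechanism of Example 1.1 is a quantitative relative of the instability of harmonic measure under changes of conductances [6, 11]. Our reweighting is a first-order effective-medium correction, familiar as a heuristic for resistor networks [9]. The spectral argument uses the localization theorem of Schild, Rao, and Srivastava [12] and a cluster-counting method of Beck [4] and Alon [2].

### 1.2. Contribution

Let $\rho$ be the largest expected-graph resistance from a regular agent to the stubborn set. For independent edges and opinions in $[0,1]$, we prove the following.

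- The mean-square error of the expected-graph prediction is $O(\rho+\rho^2\log n)$ at every agent (Theorem 4.1). No condition on maximum degrees, expansion, or community structure is imposed.
- This order is optimal in the worst case. Below the resulting threshold, the prediction can be maximally wrong for almost all agents, even though all expected degrees diverge (Theorem 4.2).
- If $\rho\le(\log n)^{-2/5}$, the opinions concentrate around those of an explicit corrected graph (Theorem 4.5). This includes a range in which the expected graph fails.
- Under the same condition, with high probability, all nonzero eigenvalues of the grounded Laplacian relative to its expectation are at least inverse polylogarithmic (Theorem 4.7).

### 1.3. Outline

Section 2 describes the models, and Section 3 states the problems. Section 4 contains the main results, Section 5 treats Example 1.1, and Section 6 concludes. The proofs are in the appendices.

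### Notation

Throughout, $n\ge3$ and $\ell=\log n$. The letters $C,C',c_0$ denote positive absolute constants whose values may change, and all constants implicit in $O(\cdot)$ are absolute. The norm $\|\cdot\|$ is Euclidean or spectral. For a matrix $B$, the matrix $|B|$ is its entrywise absolute value, and $\le$ between matrices is entrywise. Orient each pair $e=\{i,j\}$ arbitrarily, and write
$$\nabla_ef=f(i)-f(j),\qquad \bar f_e=f(i)+f(j).$$

## 2. Preliminaries

### 2.1. Random Graphs with Stubborn Agents

**Definition 2.1.** The $n$ agents are divided into a regular set $\mathcal V_r$ and a stubborn set $\mathcal V_s$, both nonempty. Each pair $e$ with at least one regular endpoint is an edge of $\mathcal G$ with probability $p_e$, independently of the other pairs. Its indicator is $a_e$. We put $H=\{e:p_e>0\}$ and assume that every regular agent has a path in $H$ to $\mathcal V_s$.

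A regular agent is *floating* if it has no path in $\mathcal G$ to $\mathcal V_s$.

A function on the agents is *grounded* if it vanishes on $\mathcal V_s$. For weights $c=(c_e)$, let
$$\mathcal E_c(f,g)=\sum_ec_e\,\nabla_ef\,\nabla_eg,\qquad \mathcal E_c(f)=\mathcal E_c(f,f).$$
The grounded Laplacian $M_c=\sum_ec_eb_eb_e^T$ is the matrix of this form on grounded functions, where $b_e^Tf=\nabla_ef$. A function $h$ is *$c$-harmonic* if $\mathcal E_c(f,h)=0$ for every grounded $f$.

### 2.2. Gossip Model with Stubborn Agents

Stubborn agents hold fixed opinions $z_s\in[0,1]$, and regular agents start from opinions in $[0,1]$. At each step a uniformly random edge of $\mathcal G$ is chosen. Each regular endpoint adopts the average of the two endpoint opinions.

Conditionally on $\mathcal G$, the expected opinions converge to a vector $x^{\mathcal G}$ of *expected final opinions*. It is $a$-harmonic and equals $z$ on $\mathcal V_s$. It is also the almost sure limit of the time-averaged opinions [1, 16]. On a floating component it equals the mean initial opinion of that component.

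### 2.3. Expected Graph and Effective Resistance

If $M_c$ is invertible, let $x^c$ be the unique $c$-harmonic function that equals $z$ on $\mathcal V_s$. The expected-graph prediction is $x^*=x^p$. Define
$$\rho=\max_{i\in\mathcal V_r}[M_p^{-1}]_{ii},\qquad \Omega_e=b_e^TM_p^{-1}b_e .$$
These are effective resistances in the expected graph with all stubborn agents identified. Since $M_p^{-1}$ has nonnegative entries, $\Omega_e\le2\rho$.

We call $1/\rho$ the *effective degree*. Let $\delta_{rs}$ be the minimum expected number of stubborn neighbors of a regular agent, and $d_{\min}$ the minimum expected degree of a regular agent. Then
$$\delta_{rs}\le\lambda_{\min}(M_p)\le1/\rho\le d_{\min}\le n. \tag{2.1}$$

**Example 2.2.** Suppose that the $n_r$ regular agents are linked to each other with probability $d/n_r$, and that each has expected stubborn degree $s/n_r$. Then $\rho\le1/d+1/s$, although $\lambda_{\min}(M_p)=s/n_r$ may tend to zero.

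## 3. Problem Formulation

The first problem concerns the accuracy of the expected graph.

**Problem 1.** Determine the worst-case size of $x_v^{\mathcal G}-x_v^*$ in terms of $n$ and $\rho$, and find the effective degree at which it vanishes.

A failure could come from fluctuations of $x^{\mathcal G}$ or from a displacement of its mean. In the latter case another deterministic graph might do better.

**Problem 2.** Find an explicit weighted graph that predicts $x^{\mathcal G}$ in a range where the expected graph fails.

Both problems lead below the connectivity threshold. There $M_a$ is typically singular, and we need a substitute for its concentration.

**Problem 3.** Bound the nonzero spectrum of $M_p^{-1}M_a$ away from zero.

## 4. Main Results

### 4.1. Concentration around the Expected Graph

The first two theorems solve Problem 1.

**Theorem 4.1 (Error of the expected graph).** For every model in Definition 2.1 and every regular agent $v$,
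$$\mathbb E\,(x_v^{\mathcal G}-x_v^*)^2\le C\,(\rho+\rho^2\log n).$$

*Proof.* See Appendix C.

**Theorem 4.2 (Sharpness).**

(i) For all sufficiently large $n$ and all $r\in[5/n,1]$, there is a model with $\rho\le r$ such that
$$\frac1{|\mathcal V_r|}\sum_{v\in\mathcal V_r}\mathbb E\,(x_v^{\mathcal G}-x_v^*)^2\ge c_0\min\{1,\ r+r^2\log n\}.$$

(ii) Let $d\to\infty$ with $d=o(\sqrt{\log n})$. There are stochastic block models with two stubborn agents, with $\rho\le2/d$, and with all regular expected degrees in $[d-1,2d+3]$, such that
$$x_v^*\to0\qquad\text{and}\qquad\mathbb E\,x_v^{\mathcal G}\to1$$
uniformly over a set of $(1-o(1))n$ agents.

*Proof.* See Appendix D.

**Corollary 4.3 (Threshold).** Let $r_n\in[5/n,1]$. The following are equivalent.

(a) $r_n\sqrt{\log n}\to0$.

(b) For every sequence of models with $\rho\le r_n$ and every $\varepsilon>0$, the fraction of regular agents with $|x_v^{\mathcal G}-x_v^*|>\varepsilon$ tends to zero in probability.

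*Proof.* Theorem 4.1 and Markov's inequality give (b) from (a). Since errors are at most one, (b) forces the average mean-square error to vanish. Theorem 4.2(i) then gives (a). ∎

**Remark 4.4.** By (2.1), $\lambda_{\min}(M_p)\gg\sqrt{\log n}$ suffices for (b). The entrywise result in [16] requires $\delta_{rs}\gg\log n$ and a further inequality involving maximum degrees. The threshold is a worst-case statement, and particular models can behave well below it. Our bounds concern individual agents, and we do not claim the operator-norm estimates of [16] in this sparser range.

### 4.2. Concentration around a Corrected Graph

Define
$$\omega_e=(1-p_e)\Omega_e,\qquad \hat p_e=\frac{p_e}{1+\omega_e},\qquad \hat x=x^{\hat p}.$$
Thus an uncertain link is discounted according to the resistance between its endpoints.

**Theorem 4.5 (Corrected graph).** If $\rho\le(\log n)^{-2/5}$, then for every regular agent $v$,
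$$|\mathbb E\,x_v^{\mathcal G}-\hat x_v|\le C\rho^{3/2}\sqrt{\log n},\qquad
\mathbb E\,(x_v^{\mathcal G}-\hat x_v)^2\le C\big(\rho+\rho^{3/2}\sqrt{\log n}\big).$$

*Proof.* See Appendix C.

**Remark 4.6.** Both bounds are $O((\log n)^{-1/10})$. For effective degrees between $(\log n)^{2/5}$ and $\sqrt{\log n}$, the opinions are therefore still predictable from the link probabilities, although the expected graph may predict the wrong value. We do not claim that the exponent $2/5$ is optimal.

### 4.3. A Spectral Gap below Connectivity

**Theorem 4.7 (Relative spectral gap).** There are absolute constants $C_0,n_0$ such that, if $n\ge n_0$ and $\rho\le(\log n)^{-2/5}$, the following hold with probability at least $1-n^{-2}$.

(i) For every grounded $f$ there is a grounded $f_0$ with
$$\mathcal E_a(f_0)=0,\qquad \mathcal E_p(f-f_0)\le\ell^{C_0}\,\mathcal E_a(f).$$
Equivalently, every nonzero eigenvalue of $M_p^{-1}M_a$ is at least $\ell^{-C_0}$.

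(ii) Every floating agent lies in a set $U\subseteq\mathcal V_r$ that no edge of $\mathcal G$ leaves and that satisfies $\mathcal E_p(\mathbf 1_U)\le\ell^{C_0}$.

*Proof.* See Appendix B.

**Remark 4.8.** No agent or edge is removed from $\mathcal G$. The theorem says that sampling can disconnect parts of the network, but cannot leave them attached extremely weakly.

## 5. A Stochastic Block Model

We now make Example 1.1 precise. Let $n$ be large and $100\le d\le2\log n$, and put
$$k=\lfloor\tfrac14\log_2n\rfloor,\qquad N=\lfloor\sqrt n\rfloor .$$
There are two stubborn agents, with opinions $0$ and $1$. The regular communities $V_w$ are indexed by binary words of length at most $k$. Each nonempty word has $n_w=N$ agents. The root contains the remaining $n-O(n^{3/4})$ regular agents. The nonzero link probabilities are as follows.

- Within $V_w$, the probability is $\kappa_w/n_w$, where $\kappa_w=2d$ if $w$ ends in $1$, and $\kappa_w=d$ otherwise.
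- Between $V_w$ and each child $V_{w0},V_{w1}$, the probability is $1/n_w$.
- If $w$ has length $k$, every agent of $V_w$ is linked with probability one to one stubborn agent. That agent has opinion $1$ exactly when $w$ contains more than $K=k/2+k/(96d)$ ones.

**Proposition 5.1.** In this model $\rho\le2/d$, and every root agent $v$ satisfies
$$x_v^*=\mathbb P\{\mathrm{Bin}(k,\tfrac12)>K\},\qquad
\hat x_v\ge\mathbb P\{\mathrm{Bin}(k,\tfrac12+\tfrac1{48d})>K\}.$$

*Proof.* See Appendix D.

The two binomial laws separate when $d\ll\sqrt k$. Theorem 4.5 transfers this separation to the random network.

## 6. Conclusion

Over random graphs with independent edges, the expected graph predicts gossip opinions in every model precisely when the effective degree grows faster than $\sqrt{\log n}$. The obstruction is a small local bias that accumulates across scales. It remains open to give a general deterministic prediction for effective degrees below $(\log n)^{2/5}$, in particular for bounded degrees.

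## Appendix A. Auxiliary Results

**Lemma A.1 (Localization [12, Theorem 1.5]).** For a weighted graph on at most $n$ vertices, let $\Pi$ be the orthogonal projection onto the space of weighted gradients $(\sqrt{c_e}\,\nabla_ef)_e$. Then $\|\,|\Pi|\,\|\le C\log^2n$.

Splitting an edge into parallel edges conjugates $|\Pi|$ by an isometry. The lemma therefore applies after the stubborn agents are identified.

**Lemma A.2.** Let $X=\sum_jY_j$, where the $Y_j$ are independent, and each is a centered two-valued random variable times a fixed symmetric operator on a space of dimension at most $n$. Suppose that $\|Y_j\|\le b$ and $\|\sum_j\mathbb EY_j^2\|\le b$. For $s>0$, integers $k\ge1$, and fixed vectors $y$,
$$\mathbb P\{\|X\|\ge s\}\le2n\exp\Big(-\frac{s^2}{2b(1+s/3)}\Big), \tag{A.1}$$
$$\mathbb E\|X^ky\|^2\le(2\sqrt{kb}+kb)^{2k}\|y\|^2. \tag{A.2}$$

*Proof.* Inequality (A.1) is the matrix Bernstein inequality [14]. Inequality (A.2) is a variant of the operator Khintchine inequality [5], which we prove by the standard creation and annihilation argument.

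Write $Y_j=\xi_jB_j$, where $\xi_j$ has mean zero and variance one. Then $\xi_j^2=1+\gamma_j\xi_j$ with $|\gamma_j|\le\max|\xi_j|$. Expand a random vector as $F=\sum_SF_S\prod_{j\in S}\xi_j$. Multiplication by $X$ equals $X_++X_+^*+X_0$, where
$$(X_+F)_S=\sum_{j\in S}B_jF_{S\setminus j},\qquad (X_0F)_S=\sum_{j\in S}\gamma_jB_jF_S.$$
On vectors of degree less than $k$, Cauchy–Schwarz bounds the $L^2$ operator norm of $X_+$ by $\sqrt{kb}$, and the same bound holds for its adjoint. The norm of $X_0$ there is at most $kb$. Apply these bounds $k$ times, starting from $y$. ∎

Let $0\le c_e\le1$, and let $v$ be joined to $\mathcal V_s$ by edges of positive weight. The *Green function* $g$ at $v$ is the potential of a unit current from $v$ to $\mathcal V_s$. It is grounded, nonnegative, and maximal at $v$. The exit currents form a probability vector $\nu$ on $\mathcal V_s$, and
$$\mathcal E_c(g,f)=f(v)-\sum_s\nu_sf(s)\qquad\text{for every }f. \tag{A.3}$$

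**Lemma A.3 (Energy estimates).**

(i) For Lipschitz $\psi$, we have $\mathcal E_c(\psi\circ g)\le\int_0^{g(v)}\psi'(t)^2\,dt$. If $g(v)\le n$, then
$$\sum_{e:\,\bar g_e>0}c_e\frac{(\nabla_eg)^2}{\bar g_e}\le2\,\mathcal E_c(\sqrt g)\le C\ell .$$

(ii) If $h$ is $c$-harmonic with values in $[0,1]$, and $\eta$ is grounded, then
$$\sum_ec_e\bar\eta_e(\nabla_eh)^2=-\mathcal E_c(\eta,h^2),\qquad
\sum_ec_e(\bar\eta_e)^2(\nabla_eh)^2\le16\,\mathcal E_c(\eta).$$

*Proof.* (i) We use the level-set argument of [12, Proposition 2.5]. By (A.3), the current across each level $t\in(0,g(v))$ is one. Also $(\psi(\beta)-\psi(\alpha))^2\le(\beta-\alpha)\int_\alpha^\beta\psi'^2$ for $\alpha<\beta$. Summing over edges gives the first claim.

Now write $\sqrt g=\sqrt{\min(g,n^{-2})}+\sqrt{\max(g,n^{-2})}-n^{-1}$. The first term has energy at most one, and the second has energy at most $\frac34\ell$. Finally, $(\nabla_eg)^2\le2\bar g_e(\nabla_e\sqrt g)^2$.

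(ii) At a regular agent $i$, harmonicity gives
$$\sum_jc_{ij}(h(i)^2-h(j)^2)=-\sum_jc_{ij}(h(i)-h(j))^2.$$
Multiply by $\eta(i)$ and sum to obtain the identity. For the inequality, denote its left side by $Z$. Expanding $\mathcal E_c(\eta^2h,h)=0$ and using $\eta(i)^2+\eta(j)^2\ge(\bar\eta_e)^2/2$ gives $Z/4\le\sqrt{Z\,\mathcal E_c(\eta)}$. ∎

The next lemma is the reason that the resistance bound is required at every agent.

**Lemma A.4 (Deleting few edges).** Consider a multigraph with unit weights and a distinguished vertex $o$. Suppose that $r\ge1$ and
$$\max_i f(i)^2\le r\sum_e(\nabla_ef)^2\qquad\text{whenever }f(o)=0.$$
After at most $k$ edges are deleted, any two vertices that are still connected have effective resistance at most $12(k+1)r$.

*Proof.* In the remaining component, let $u$ be the potential of a unit current between the two vertices. Its values lie in $[0,R]$, where $R$ is their resistance. It changes by at most one across each remaining edge.

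Mark the values of $u$ at $o$ and at the endpoints of deleted edges, whenever these lie in the component. Some open interval $I\subseteq(0,R)$ of length $b\ge R/(2k+2)$ contains no mark. Put $f=\operatorname{dist}(u,\mathbb R\setminus I)$ on the component and $f=0$ elsewhere.

This function vanishes at $o$ and at the endpoints of all deleted edges. By Lemma A.3(i), its energy in the original graph is at most $b$. Some vertex has $u$ within $1/2$ of the midpoint of $I$, so $\max f\ge(b-1)/2$. Hence $b\le1$ or $(b-1)^2\le4rb$. In both cases $b\le6r$. ∎

## Appendix B. Proof of Theorem 4.7

We add a sparse set of edges to $\mathcal G$ that makes it a good approximation of the expected graph. These edges fall into small clusters that barely interact. Lemma A.4 then lets us remove all the clusters at once.

We take $n$ large throughout. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$, uniformly over the models considered.

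### Step 1. Reduction and notation

For each $e$ with $p_e<1/\ell$, independently put $p_e'=1/\ell$ with probability $\ell p_e$, and $p'_e=0$ otherwise. For the other pairs put $p'_e=p_e$. Sampling from $p'$ produces the original law of $\mathcal G$.

Apply (A.1) to $M_p^{-1/2}(M_{p'}-M_p)M_p^{-1/2}$ with $b=2\rho/\ell$. It gives $\mathcal E_p\le2\mathcal E_{p'}$ on grounded functions w.o.p. After conditioning on $p'$ and renaming it, we may assume that
$$p_e\ge1/\ell\quad(e\in H),\qquad \rho\le2\ell^{-2/5}.$$

For grounded $f$, let $\mathsf df=(\sqrt{p_e}\,\nabla_ef)_{e\in H}$. Let $\mathcal W\subseteq\mathbb R^H$ be the space of these gradients, $\Pi$ the orthogonal projection onto it, and $\pi_e$ the $e$-th column of $\Pi$. Then $\|\pi_e\|^2=p_e\Omega_e$. For $F\subseteq H$, let $I_F$ be the coordinate projection onto $F$. We identify $\mathcal G$ with its edge set.

Let $Z$ and $Z'$ be independent diagonal matrices with independent entries. The $e$-th entry of each is $2/p_e$ with probability $p_e/2$, and zero otherwise. Since $1-(1-p_e/2)^2\le p_e$, we can couple them so that both are supported on $\mathcal G$. Put
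$$A=\Pi Z\Pi,\qquad X=A-\Pi=\sum_e(Z_e-1)\pi_e\pi_e^T .$$
Lemma A.2 applies to $X$ with $b=8\ell^{-2/5}$. In particular, $\|A\|\le L:=\ell^{0.62}$ w.o.p.

Finally, define the deterministic nonnegative symmetric matrix
$$W=2I+2\ell\,|\Pi|.$$
Lemma A.1 gives $\|W\|\le\ell^4$. For every outcome, $|A|\le W^2$ and $|X|\le W^2$. Also $2W^j\le W^{j+1}$, so numerical factors can be absorbed into powers of $W$.

### Step 2. Defective edges

Let $\beta_e=\|X^{100}\pi_e\|^2=[X^{200}]_{ee}$ and $q=\lceil\ell^{0.35}\rceil$. Jensen's inequality for the spectral measure and (A.2) give
$$\mathbb E\beta_e^q\le\mathbb E[X^{200q}]_{ee}\le(C\ell^{-0.05})^{100q}=(C'\ell^{-5})^q. \tag{B.1}$$

We replace $\beta_e$ by a function of few variables. Changing $Z_{e'}$ changes $X$ by $\pm(2/p_{e'})\pi_{e'}\pi_{e'}^T$. Telescoping the power shows that $\beta_e$ changes by at most
$$\gamma_{ee'}=400\,\ell\,\big([W^{400}]_{ee'}\big)^2 .$$
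The matrix $\gamma$ is symmetric, and its row sums are at most $\ell^{C_1}$ for an absolute constant $C_1$. Put
$$J_e=\{e':\gamma_{ee'}>\ell^{-C_1-10}\},\qquad
\beta_e'=\mathbb E[\beta_e\mid Z_{e'},\,e'\in J_e],\qquad
D=\{e:\beta'_e>\ell^{-4}\}.$$
Since $\sum_{e'\notin J_e}\gamma_{ee'}^2\le\ell^{-10}$, the bounded differences inequality gives $\mathbb P\{\beta_e>\beta_e'+\ell^{-4}\}\le e^{-2\ell^2}$. Thus, w.o.p.,
$$\beta_e\le2\ell^{-4}\qquad\text{for all }e\notin D. \tag{B.2}$$
By (B.1) and conditional Jensen,
$$\mathbb P\{e\in D\}\le(C'/\ell)^q\le\varepsilon:=\exp(-\ell^{0.35}).$$

Say that distinct $e,e'$ *conflict* if $J_e\cap J_{e'}\ne\emptyset$. By the symmetry of $\gamma$, each edge conflicts with fewer than $\chi=\ell^{O(1)}$ others. For pairwise nonconflicting edges, the events $\{e\in D\}$ are mutually independent. We can partition $H$ into at most $\chi$ classes of pairwise nonconflicting edges.

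### Step 3. Reconstructing gradients from $H'=\mathcal G\cup D$

Let $m=\lceil\sqrt L\rceil$, and define the Fejér polynomial $\kappa$ by
$$\kappa(L\sin^2\vartheta)=\frac{\sin^2m\vartheta}{m^2\sin^2\vartheta}.$$
It has degree $m-1$. It satisfies $\kappa(0)=1$ and $0\le\kappa(\lambda)\le\min(1,1/\lambda)$ on $[0,L]$. Set
$$\varphi(\lambda)=\big((1-\lambda)\kappa(\lambda)\big)^{100},\qquad
\psi(\lambda)=\frac{1-\varphi(\lambda)^2}{\lambda}.$$
On $[0,L]$ we have $|\varphi|\le\min(1,|1-\lambda|^{100})$. Markov's inequality for polynomials gives $|\psi|\le Cm^2/L\le C'$ there. Both polynomials have degree $O(m)$. By the Chebyshev recurrence, the absolute values of their coefficients sum to $e^{O(m)}$.

Polynomials in $A$ are taken on $\mathcal W$ and extended by zero. Put $\Phi=\varphi(A)$. Then $\|\Phi\|\le1$, and (B.2) gives $\|\Phi\pi_e\|^2\le2\ell^{-4}$ for $e\notin D$.

Let $Z''$ agree with $Z'$ off $D$ and equal one on $D$, and put $B=\Pi Z''\Pi$. Conditionally on $Z$,
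$$\Phi(\Pi-B)\Phi=\sum_{e\notin D}(1-Z_e')(\Phi\pi_e)(\Phi\pi_e)^T$$
satisfies the hypotheses of Lemma A.2 with $b=4\ell^{-3}$. Its norm is therefore at most $1/2$ w.o.p. For $T=\Phi^2(\Pi-B)$ and $j\ge1$, it follows that
$$\|T^j\|=\big\|\Phi\,[\Phi(\Pi-B)\Phi]^{j-1}\,\Phi(\Pi-B)\big\|\le4\ell\,2^{-j}.$$

Take $t=\lceil(\log\ell)^2\rceil$, so that $\|T^t\|$ is smaller than every fixed power of $1/\ell$. Define
$$P=(I+T+\dots+T^{t-1})\big(\psi(A)\Pi Z+\Phi^2\Pi Z''\big),\qquad Q=I_{H'}(I-P).$$
The second factor of $P$ acts on $\mathcal W$ as $I-T$, and $Z,Z''$ are supported on $H'$. Hence $P$ maps into $\mathcal W$, and
$$P=PI_{H'},\qquad \|P\|\le C\ell^2,\qquad Pw=w-T^tw\quad(w\in\mathcal W). \tag{B.3}$$
In particular,
$$\|w\|\le C\ell^2\,\|I_{H'}w\|\qquad(w\in\mathcal W). \tag{B.4}$$

The coefficient bounds give $|Q^TQ|\le N:=W^J$ for a deterministic integer $J=O(mt)$. Since $m=O(\ell^{0.31})$,
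$$\|N\|\le\Lambda:=\exp(\ell^{0.32}).$$
Note that $1/\varepsilon$ exceeds every fixed power of $\Lambda$.

### Step 4. Small clusters with weak interactions

Put $\tau=\Lambda^{-4}$. Call distinct $e,e'$ *close* if $N_{ee'}>\tau$. Each row of $N$ has Euclidean norm at most $\Lambda$, so each edge is close to at most $\Lambda^{10}$ others. The *clusters* are the connected components of $D$ under this relation.

Let $s=\lceil\ell\rceil$. We claim that w.o.p. every cluster has at most $k:=\chi s$ elements. The counting follows [2, 4]. In a larger cluster, we can successively choose $s$ distinct nonconflicting edges, each new edge being close to an edge that equals or conflicts with an earlier choice. There are at most $n^2(s\chi\Lambda^{10})^s$ such sequences in $H$. Each lies in $D$ with probability at most $\varepsilon^s$. A union bound proves the claim.

Let $N'$ retain the entries of $N$ for which $e,e'$ lie in different clusters, with all other entries zero. We claim that w.o.p.
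$$\|N'\|\le3/\Lambda. \tag{B.5}$$
The deterministic positive vector $\xi=\sum_{j\ge0}(N/2\Lambda)^j\mathbf 1$ satisfies $N\xi\le2\Lambda\xi$. Let $N^\downarrow$ retain the entries $N'_{ee'}$ with $\xi_{e'}\le\xi_e$. For fixed $e$, set
$$\alpha_{e'}=N_{ee'}\,\frac{\xi_{e'}}{\xi_e}\,\mathbf 1\{N_{ee'}\le\tau,\ \xi_{e'}\le\xi_e\}.$$
These numbers are deterministic, lie in $[0,\tau]$, and sum to at most $2\Lambda$. For each nonconflicting class $\mathcal K$, independence gives
$$\mathbb E\exp\Big(\tau^{-1}\sum_{e'\in\mathcal K\cap D}\alpha_{e'}\Big)\le\exp(4\varepsilon\Lambda/\tau)\le2.$$
So w.o.p. all these sums are at most $\tau\ell^2$, and
$$N^\downarrow\xi\le\chi\tau\ell^2\,\xi\le\Lambda^{-3}\xi.$$
Also $(N^\downarrow)^T\xi\le2\Lambda\xi$. The Schur test gives $\|N^\downarrow\|\le\sqrt2/\Lambda$. Since $N'\le N^\downarrow+(N^\downarrow)^T$, this proves (B.5).

The rest of the proof is deterministic and takes place on the intersection of the events above.

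### Step 5. Removing one cluster

Let $F$ be a cluster with the edges of $\mathcal G$ taken out. Let $\mathcal N_F$ be the space of grounded functions whose gradient vanishes on $H'\setminus F$. We claim that
$$\|y\|\le\ell^{O(1)}\|Qy\|\qquad\text{if }y=I_Fy\text{ and }y\perp\mathsf d\mathcal N_F. \tag{B.6}$$

By (B.4), every grounded $f$ satisfies
$$\max_if(i)^2\le\rho\,\mathcal E_p(f)\le\ell^5\sum_{e\in H'}(\nabla_ef)^2.$$
Thus Lemma A.4 applies to $H'$, with the stubborn agents identified and $r=\ell^5$.

Write $Py=\mathsf df$. Then $Qy=y-I_{H'}\mathsf df$. Since $p_e\ge1/\ell$,
$$\|y-I_F\mathsf df\|\le\|Qy\|,\qquad \sum_{e\in H'\setminus F}(\nabla_ef)^2\le\ell\,\|Qy\|^2 .$$
Choose one vertex in each component of $H'\setminus F$, taking the stubborn vertex in its own component. Let $f_0\in\mathcal N_F$ equal, on each component, the value of $f$ at the chosen vertex. Lemma A.4 gives
$$\max|f-f_0|^2\le12(k+1)\,\ell^6\,\|Qy\|^2.$$
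By orthogonality,
$$\|y\|\le\|y-I_F\mathsf df_0\|\le\|Qy\|+2\sqrt k\,\max|f-f_0|.$$
As $k=\ell^{O(1)}$, this proves (B.6).

### Step 6. Removing all clusters

Let $f$ be grounded. For each set $F$ as in Step 5, choose $f_F\in\mathcal N_F$ such that $y_F=I_F\mathsf d(f-f_F)$ is orthogonal to $\mathsf d\mathcal N_F$. Put
$$f_0=\sum_Ff_F,\qquad w=\mathsf d(f-f_0),\qquad y=\sum_Fy_F,\qquad y'=I_{\mathcal G}\,\mathsf df.$$
The gradient of $f_F$ vanishes on $H'\setminus F$. Therefore $\mathcal E_a(f_0)=0$ and $I_{H'}w=y+y'$. By (B.5) and (B.6),
$$\|Qy\|^2\ge\sum_F\|Qy_F\|^2-\frac3\Lambda\|y\|^2\ge\ell^{-O(1)}\|y\|^2.$$
By (B.3), $Q(y+y')=Qw=I_{H'}T^tw$. Together with (B.4), this yields
$$\|w\|\le\ell^{O(1)}\big(\|y'\|+\|T^t\|\,\|w\|\big).$$
The last term can be absorbed into the left side. Since $\|y'\|^2\le\mathcal E_a(f)$, part (i) follows.

For (ii), let $f$ be the indicator of the $\mathcal G$-component of a floating agent $v$. Then $y'=0$, so $w=0$ and $f=\sum_Ff_F$. Some $f_F(v)$ is nonzero. The component $U$ of $v$ in $H'\setminus F$ therefore contains no stubborn agent, and the only edges of $H'$ leaving $U$ belong to $F$. No edge of $\mathcal G$ leaves $U$, and (B.4) gives $\mathcal E_p(\mathbf 1_U)\le C\ell^4k$. ∎

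## Appendix C. Proofs of Theorems 4.5 and 4.1

Assume first that $\rho\le\ell^{-2/5}$, so that $\ell\le\rho^{-5/2}$. Since $\rho\ge1/n$, bounded values of $n$ can be absorbed into the constants. We may thus take $n$ large and $\rho$ small.

Let $\delta=\rho^{q_0}$, where the absolute integer $q_0$ is large enough that $\sqrt\delta\,\ell^{C_0/2+1}\le\rho^2$. Define
$$\theta=1-\delta,\qquad c_e=\theta a_e+\delta p_e,\qquad h=x^c.$$
In this appendix, $X=M_p^{-1/2}M_aM_p^{-1/2}-I$. Lemma A.2 applies with $b=2\rho$. For each fixed $q$ it gives
$$\mathbb E\|X^qy\|^2\le C_q\,\rho^q\,\|y\|^2. \tag{C.1}$$

### C.1. The Regularization Is Harmless

**Lemma C.1.** $\mathbb E|h(v)-x_v^{\mathcal G}|\le C\rho^2$.

*Proof.* The conclusions of Theorem 4.7 fail with probability at most $n^{-2}\le\rho^2$. Suppose that they hold.

If $v$ is floating, take $U$ from part (ii), and put $w=M_p^{1/2}\mathbf 1_U$ and $y=M_p^{-1/2}\mathbf 1_{\{v\}}$. Then $Xw=-w$ and $y^Tw=1$. Hence $\|X^qy\|^2\ge\ell^{-C_0}$ for every $q$. By (C.1) with a large absolute $q$, this has probability at most $C\rho^2$.

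If $v$ is not floating, let $u$ be its Green function for the weights $a$. Then $u(v)\le n$, so $\mathcal E_a(\sqrt u)\le C\ell$. Apply part (i) to $\sqrt u$, and put $\eta=\sqrt u-f_0$. We obtain
$$\mathcal E_p(\eta)\le C\ell^{C_0+1},\qquad \mathcal E_c(\eta)\le C\ell.$$
The function $\eta^2-u$ is constant on each component of $\mathcal G$. So (A.3) gives $\mathcal E_a(\eta^2,h)=h(v)-x_v^{\mathcal G}$. Since $\mathcal E_c(\eta^2,h)=0$,
$$\theta\,|h(v)-x_v^{\mathcal G}|=\delta\,|\mathcal E_p(\eta^2,h)|
\le\sqrt{\delta\,\mathcal E_p(\eta)}\,\Big(\sum_ec_e(\bar\eta_e)^2(\nabla_eh)^2\Big)^{1/2}.$$
By Lemma A.3(ii), the right side is at most $C\sqrt\delta\,\ell^{C_0/2+1}\le C\rho^2$. ∎

### C.2. Switching One Edge

Fix $e=\{i,j\}\in H$. Superscripts $0$ and $1$ indicate that $a_e$ has been set to that value. Put
$$\phi=(M_c^0)^{-1}b_e,\qquad r_e=b_e^T\phi,\qquad t_e=\theta(1-p_e)r_e .$$
These quantities do not depend on $a_e$.

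**Lemma C.2.** $\mathbb E(t_e-\omega_e)^2\le C\rho^3$.

*Proof.* We have $M_c=M_p^{1/2}(I+\theta X)M_p^{1/2}$. For $\lambda\ge-1$,
$$|(1+\theta\lambda)^{-1}-1|\le2|\lambda|+\delta^{-1}|2\lambda|^q .$$
Apply (C.1) with $y=M_p^{-1/2}b_e$, using the exponents $1$ and $q=2q_0+1$. This gives
$$\mathbb E(b_e^TM_c^{-1}b_e-\Omega_e)^2\le C\rho^3.$$
Restricting to $a_e=0$ gives $(1-p_e)\,\mathbb E(r_e-\Omega_e)^2\le C\rho^3$. Finally, $t_e-\omega_e=\theta(1-p_e)(r_e-\Omega_e)-\delta\omega_e$. ∎

The rank-one update formula gives
$$h^1-h^0=-\theta\,(\nabla_eh^1)\,\phi,\qquad \nabla_eh^0=(1+\theta r_e)\nabla_eh^1 .$$
By the maximum principle, $\phi$ lies between $\phi(i)$ and $\phi(j)$, and so does its boundary value zero. Hence $|\phi(v)|\le r_e$ and $|\bar\phi_e|\le r_e$.

Write $\mathbb E_e$ for expectation over $a_e$ alone. Then
$$\mathbb E_e\nabla_eh=(1+t_e)\nabla_eh^1,\qquad
\mathbb E_e[(c_e-p_e)\nabla_eh]=-\theta p_et_e\nabla_eh^1 .$$
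Since $p_e-\hat p_e=p_e\omega_e/(1+\omega_e)$, we get
$$\mathbb E_e[(c_e-\hat p_e)\nabla_eh]=p_e\Big(\delta t_e+\frac{\omega_e-t_e}{1+\omega_e}\Big)\nabla_eh^1 . \tag{C.2}$$
The correction $\hat p$ was chosen to produce this cancellation.

Call a family of random variables $\Theta_e$ *admissible* if
$$|\Theta_e|\le2,\qquad |\Theta_e^1-\Theta_e^0|\le\theta r_e|\nabla_eh^1|.$$
Both $\Theta_e=\bar h_e$ and $\Theta_e=h(v)-\hat x_v$ are admissible. For any such family,
$$\mathbb E_e[(c_e-\hat p_e)\Theta_e\nabla_eh]
=\Theta_e^0\,\mathbb E_e[(c_e-\hat p_e)\nabla_eh]
+p_e(c_e^1-\hat p_e)(\Theta_e^1-\Theta_e^0)\nabla_eh^1 .$$
We have $0\le c_e^1-\hat p_e\le2(1-p_e)$ and $|\nabla_eh^1|\le1$. The last term is therefore bounded in absolute value by
$$2p_et_e(\nabla_eh^1)^2\le2p_e\omega_e(\nabla_eh^1)^2+2p_e|t_e-\omega_e|\,|\nabla_eh^1|. \tag{C.3}$$

### C.3. Summing over Edges

Let $g$ be the Green function at $v$ for the deterministic weights $\hat p$. Then $g(v)\le(1+2\rho)\rho\le n$. Define
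$$S=\mathbb E\sum_ec_e\bar g_e(\nabla_eh)^2,\qquad
\mathcal R[\Theta]=\sum_e\nabla_eg\;\mathbb E[(c_e-\hat p_e)\Theta_e\nabla_eh].$$
Since $c_e^1\ge1/2$, we have $\sum_ep_e\bar g_e\,\mathbb E(\nabla_eh^1)^2\le2S$. Cauchy–Schwarz and Lemma A.3(i) give
$$\sum_ep_e|\nabla_eg|\,\big(\mathbb E(\nabla_eh^1)^2\big)^{1/2}\le C\sqrt{\ell S}.$$
Combine this with (C.2), (C.3), Lemma C.2, and $|\nabla_eg|\le\bar g_e$. For admissible $\Theta$ we obtain
$$|\mathcal R[1]|\le C\rho^{3/2}\sqrt{\ell S},\qquad
|\mathcal R[\Theta]|\le C\rho^{3/2}\sqrt{\ell S}+C\rho S. \tag{C.4}$$

We first bound $S$. Lemma A.3(ii) and $\nabla_e(h^2)=\bar h_e\nabla_eh$ give
$$S=-\mathbb E\,\mathcal E_c(g,h^2)=-\mathbb E\,\mathcal E_{\hat p}(g,h^2)-\mathcal R[\bar h].$$
The first term on the right is at most one by (A.3). Since $\rho$ is small and $\rho^3\ell\le1$, inequality (C.4) yields $S\le C$.

Now put $Y=h(v)-\hat x_v$. By (A.3) and $\mathcal E_c(g,h)=0$,
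$$Y=\mathcal E_{\hat p}(g,h)=-\sum_e(c_e-\hat p_e)\,\nabla_eg\,\nabla_eh .$$
Thus $\mathbb EY=-\mathcal R[1]$ and $\mathbb EY^2=-\mathcal R[Y]$. By (C.4),
$$|\mathbb EY|\le C\rho^{3/2}\sqrt\ell,\qquad \mathbb EY^2\le C(\rho+\rho^{3/2}\sqrt\ell).$$
Lemma C.1 and $|h(v)-x_v^{\mathcal G}|\le1$ complete the proof of Theorem 4.5. ∎

### C.4. Proof of Theorem 4.1

If $\rho>\ell^{-2/5}$, then $\rho^2\ell\ge1$ and the bound is trivial.

Otherwise, put $c(s)=p+s(\hat p-p)$ for $s\in[0,1]$. Let $g_s$ be its Green function at $v$, and let $x_s=x^{c(s)}$. Differentiating the harmonicity equation gives
$$\frac{d}{ds}x_s(v)=-\mathcal E_{\hat p-p}(g_s,x_s).$$
We have $|\hat p_e-p_e|\le2\rho\,c_e(s)$. By Lemma A.3(ii) and (A.3),
$$\sum_ec_e(s)\,(\bar g_s)_e\,(\nabla_ex_s)^2\le1.$$
Cauchy–Schwarz and Lemma A.3(i) therefore bound the derivative by $C\rho\sqrt\ell$. Hence
$$|\hat x_v-x_v^*|\le C\rho\sqrt\ell.$$
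Combine this with Theorem 4.5 and $2\rho^{3/2}\sqrt\ell\le\rho+\rho^2\ell$. ∎

## Appendix D. Proofs of Proposition 5.1 and Theorem 4.2

**Proof of Proposition 5.1.** Let $\sigma_w\le3$ be the expected number of neighbors outside $V_w$ of an agent in $V_w$. This number is the same for siblings. Functions supported on $V_w$ with sum zero are eigenvectors of $M_p$ with eigenvalue $\mu_w=\kappa_w+\sigma_w$.

On functions that are constant on communities, $\mathcal E_p$ is the energy of a binary tree with all conductances equal to $N$. Each leaf is joined to the stubborn set by a further conductance $N$. By induction from the leaves, every node has resistance at most $1/N$ to the stubborn set. Decomposing a point mass into its community average and a remainder gives
$$\rho\le1/d+1/N\le2/d.$$

The same decomposition shows that, for an edge $e$ between $V_w$ and its child $V_{w\iota}$, $\iota\in\{0,1\}$,
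$$\omega_e=\Big(1-\frac1{n_w}\Big)\Big(\frac{1-1/n_w}{\mu_w}+\frac{1-1/N}{\mu_{w\iota}}+R_w\Big). \tag{D.1}$$
Here $R_w$ is the resistance between the two nodes in the grounded tree. By symmetry, it depends only on the length of $w$.

Both $x^*$ and $\hat x$ are constant on communities. By (A.3), their root values are averages of the stubborn opinions, weighted by the exit currents of the corresponding trees. For $p$, the current splits equally at every node. This gives the formula for $x_v^*$.

For $\hat p$, a tree edge has resistance $(1+\omega_e)/N$, and the edges to stubborn agents are unchanged. By (D.1), the edge from $w$ to $w0$ has resistance at least $1/(4dN)$ greater than the edge from $w$ to $w1$. Every edge below $w0$ has at least the resistance of its counterpart below $w1$.

Let $B_0,B_1$ be the total resistances of the two branches at $w$. Rayleigh monotonicity gives $B_0-B_1\ge1/(4dN)$, and both are at most $(1+2\rho)\,2/N\le3/N$. The proportion of current entering $w1$ is therefore
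$$\frac{B_0}{B_0+B_1}\ge\frac12+\frac1{48d}.$$
So the number of ones in the exit word stochastically dominates $\mathrm{Bin}(k,\frac12+\frac1{48d})$. ∎

**Proof of Theorem 4.2(i).** Suppose first that $r\ge1/\ell$. Use the model of Section 5 with $d=\max(2/r,\sqrt\ell)$, so that $\rho\le\min(r,\ell^{-2/5})$. For $\frac12\le s\le\frac12+\frac1{48d}$,
$$\frac d{ds}\mathbb P\{\mathrm{Bin}(k,s)>K\}=k\,\mathbb P\{\mathrm{Bin}(k-1,s)=\lfloor K\rfloor\}\ge c_0\sqrt k.$$
The inequality follows from the local de Moivre–Laplace theorem, because $|K-ks|=O(\sqrt k)$. Proposition 5.1 and Theorem 4.5 now give, for every root agent,
$$\mathbb E\,x_v^{\mathcal G}-x_v^*\ge\frac{c_0\sqrt\ell}{d}-\frac{C\sqrt\ell}{d^{3/2}}\ge\frac{c_0\sqrt\ell}{2d}.$$
Its square is at least a constant times $\min(1,r^2\ell)$. This suffices, since $r\le r^2\ell$ and the root contains almost all agents.

Now suppose that $5/n\le r<1/\ell$. Take $2m$ stubborn agents, where $m=\lfloor n/4\rfloor$, half with opinion $0$ and half with opinion $1$. Link regular agents only to stubborn agents, each with probability $1/(2mr)\le1/2$. Then $\rho=r$ and $x_v^*=1/2$. Conditionally on $v$ having degree $j\ge1$, its mean-square error is the hypergeometric variance
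$$\frac1{4j}\cdot\frac{2m-j}{2m-1}.$$
With probability at least $1/3-e^{-1/r}$, we have $1\le j\le3/(2r)\le3m/2$. The mean-square error is thus at least $c_0r$. This suffices, since $r^2\ell\le r$. ∎

**Proof of Theorem 4.2(ii).** Put $n'=\lfloor\exp(d^{9/4})\rfloor$. If $n\le2n'$, use the model of Section 5. Otherwise divide the regular agents into groups and place an independent copy of that model on each group. The copies share the two stubborn agents, and each has total size between $n'$ and $2n'$. The harmonic equations of different copies are decoupled.

In both cases, a copy of size $m$ satisfies
$$d=o(\sqrt{\log m}),\qquad \rho\le2/d\le(\log m)^{-2/5}$$
for large $n$. Its depth $k$ satisfies $k/d\gg\sqrt k$. Proposition 5.1 and Chebyshev's inequality give $x_v^*\to0$ and $\hat x_v\to1$ on its root community. Theorem 4.5, applied to the copy, gives
$$|\mathbb E\,x_v^{\mathcal G}-\hat x_v|\le C(\log m)^{-1/10}\to0 .$$
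The root communities together contain $(1-o(1))n$ agents, and the degree bounds follow from the construction. ∎
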